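\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,dsfont,amsthm,amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CPi}{C^{\Delta}_{\Pi}}
\newcommand{\CMin}{C^{\Delta}_{\nearrow}}
\newcommand{\Co}{C^{\Delta}_{\circ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clamp}{clamp}
\def\1{\mathds{1}}

\title{Optimal checkerboard bounds for Chatterjee's xi}
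\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel proved that the checkerboard approximation of a copula with TP$_2$ density yields a lower bound for Chatterjee's $\xi$.
This paper determines, for arbitrary copulas, the best lower bound that the cell masses can provide.
It has a closed form and is attained by a unique copula.
We deduce that every copula $C$ and its $n\times n$-checkerboard approximation $C_n$ satisfy $\xi(C_n)\le\xi(C)+n^{-1}-n^{-5/3}$, where the first correction term and the order of the second are optimal.
We also characterize the copulas that need no correction on any grid.
A stochastically increasing Markov product suffices, which covers the TP$_2$ case as well as singular and non-monotone models.
\end{abstract}

\section{Introduction}

Chatterjee's xi \cite{chatterjee,dette} measures how close one random variable is to being a function of another.
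It depends on the conditional distributions of the underlying copula, whereas numerical work and binned data often provide only the masses of the cells of a grid.
We ask what these masses reveal about $\xi$.

The usual way to turn an $m\times n$-matrix $\Delta$ of cell masses into a copula is the checkerboard construction $\CPi$, see, e.g., \cite{li} for its convergence and \cite{wiesel} for recent statistical rates.
Rockel \cite[Theorem~4.2]{rockel} showed that
\begin{equation}\label{eq:rockel}
    \xi(\CPi)\le\xi(C)
\end{equation}
if $C$ has a TP$_2$ density.
His argument uses total positivity only through stochastic monotonicity in both directions.
By \cite[Example~4.3]{rockel}, one direction is not enough.
We are not aware of earlier work on the size of this failure or on the bound that should replace \eqref{eq:rockel} in general.

In Section~\ref{sec:minimum}, we drop all assumptions on $C$ and minimize $\xi$ over the copulas with cell masses $\Delta$.
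With $a_{i,j}=m\sum_{l\le j}\Delta_{i,l}$ and the check--min copula $\CMin$, Theorem~\ref{thm:minimum} gives
\begin{equation}\label{eq:main}
    \xi(C)\ge\xi(\CMin)-\frac1{m^2}\sum_{j=1}^n\sum_{i,k=1}^m\left(|a_{i,j}-a_{k,j-1}|^3-|a_{i,j}-a_{k,j}|^3\right),
\end{equation}
and for each $\Delta$ exactly one copula attains equality.

In Section~\ref{sec:bounds}, we return to \eqref{eq:rockel}.
Theorem~\ref{thm:universal} shows that
\begin{equation}\label{eq:universal}
    \xi(\CPi)\le\xi(C)+\frac1n-\frac1{n^{5/3}}
\end{equation}
for all copulas and all $m,n$.
By Theorem~\ref{thm:sharp}, the largest excess $\xi(\CPi)-\xi(C)$ is at least $n^{-1}-13n^{-5/3}$ when $m\ge n$.
Among copulas with $\xi(C)\le x$ it is asymptotically $R(x)/n$, where $R(x)$ is the largest value of Spearman's rho compatible with $\xi=x$.
Theorem~\ref{thm:criterion} gives a necessary and sufficient condition for \eqref{eq:rockel} to hold on all rectangular grids.
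It contains Rockel's theorem, adds a stability estimate, and also treats Bernstein copulas.
Finally, we obtain the worst-case order of the approximation error in the TP$_2$ class.

Two earlier works supply tools.
We use the exact $\xi$--$\rho$ region of Ansari and Rockel \cite{region}, whose extremal copulas, like ours, have clamped conditional distribution functions.
Our examples for sharpness are built with the reflection operator of Ansari \cite{ansari}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation for copulas, measures of association and approximating copulas, and states the results that we take from the literature.

\subsection{Copulas}

A \emph{copula} $C$ is the distribution function of a pair $(U,V)$ with uniform marginals on $[0,1]$.
We write $\Pi$, $M$ and $W$ for the independence copula and the upper and lower Fr\'echet bounds.
The \emph{kernel} of $C$ is a regular version of
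\[
    h_v(u)=\Prob[V\le v\mid U=u]=\partial_1C(u,v).
\]
Conversely, measurable functions $h_v\colon[0,1]\to[0,1]$ that are nondecreasing in $v$ and satisfy $\int_0^1h_v(u)\de u=v$ define a copula by integration in $u$.
We regard $h_v$ as an element of $L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

A copula is \emph{stochastically increasing} (SI) if it is concave in its first argument, that is, if each $h_v$ can be chosen nonincreasing.
It is MTP$_2$ if it has a density $c$ with $c(u,v)c(u',v')\ge c(u,v')c(u',v)$ for almost all $u<u'$ and $v<v'$.
An MTP$_2$ copula is concave in each argument, see \cite[Section~5.2]{nelsen}.

\subsection{Measures of association}

Spearman's rho is $\rho_S(C)=12\Cov(U,V)$, and Chatterjee's xi is
\begin{equation}\label{eq:xi}
    \xi(C)=6\int_0^1\|h_v\|^2\de v-2=6\int_0^1\|h_v-v\|^2\de v=1-6\int_0^1\langle h_v,1-h_v\rangle\de v.
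\end{equation}
The \emph{Markov product} \cite{darsow} of the transpose of $C$ with $C$ is
\[
    K_C(v,w)=\langle h_v,h_w\rangle .
\]
It is the copula of two copies of $V$ that are conditionally independent given $U$, and its diagonal determines $\xi(C)$, see \cite{fuchs}.

Put $p(b)=b^2/2-b^3/5$ and $q(b)=b-3b^2/10$.
Let $R$ be the increasing bijection of $[0,1]$ whose graph consists of the points $(p(b),q(b))$ and $(1-q(b),1-p(b))$ with $0\le b\le1$.
The symmetry of this graph gives
\begin{equation}\label{eq:Rsym}
    R(1-R(x))=1-x,\qquad x\in[0,1].
\end{equation}
The following is \cite[Theorem~1 and Proposition~4(ii)]{region}, with the boundary written in parametric form.

\begin{lemma}[Ansari--Rockel]\label{lem:region}
Every copula $A$ satisfies $\rho_S(A)\le R(\xi(A))$.
For each $x\in(0,1)$, there is an MTP$_2$ copula $A$ with $\xi(A)=x$ and $\rho_S(A)=R(x)$.
\end{lemma}

\subsection{Checkerboard, check--min and Bernstein copulas}

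A \emph{grid} $\GG$ consists of points $0=u_0<\dots<u_m=1$ and $0=v_0<\dots<v_n=1$.
The \emph{checkerboard copula} $C^{\GG}_\Pi$ spreads the $C$-mass of each cell uniformly over that cell.
Let $\PP$ be the orthogonal projection that averages a function of $u$ over each \emph{strip} $(u_{i-1},u_i]$.
Let $v\mapsto\LL h_v$ be the piecewise linear interpolation of $v\mapsto h_v$ at $v_0,\dots,v_n$.
Then $C^{\GG}_\Pi$ has kernel $\PP\LL h_v$.

Unless a general grid is mentioned, $u_i=i/m$ and $v_j=j/n$.
The cell masses then form the \emph{checkerboard matrix} $\Delta$ associated with $C$, a nonnegative matrix with row sums $1/m$ and column sums $1/n$, and we write $\CPi$ for $C^{\GG}_\Pi$.
Set
\[
    a_{i,j}=m\sum_{l=1}^j\Delta_{i,l}\quad(0\le j\le n),
    \qquad
    \sigma(\Delta)=m\tr(\Delta^\top\Delta)\le1 .
\]
Since $\PP h_{j/n}$ equals $a_{i,j}$ on the $i$-th strip, we have $\sigma(\Delta)=\sum_j\|\PP h_{j/n}-\PP h_{(j-1)/n}\|^2$.

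The \emph{check--min copula} $\CMin$ spreads the mass of each cell uniformly along its increasing diagonal.
By \cite[Proposition~3.3(iii)]{rockel},
\begin{equation}\label{eq:checkmin}
    \xi(\CMin)=\xi(\CPi)+\frac{\sigma(\Delta)}n .
\end{equation}
Denote the trapezoidal approximation of \eqref{eq:xi} by
\[
    \Theta_n(h)=\frac3n\sum_{j=1}^n\left(\|h_{(j-1)/n}\|^2+\|h_{j/n}\|^2\right)-2 .
\]
For $f,g\in L^2[0,1]$,
\begin{equation}\label{eq:segment}
    6\int_0^1\|(1-r)f+rg\|^2\de r=2\left(\|f\|^2+\langle f,g\rangle+\|g\|^2\right)=3\|f\|^2+3\|g\|^2-\|f-g\|^2 .
\end{equation}
Hence $\xi(\CPi)=\Theta_n(\PP h)-\sigma(\Delta)/n$, and \eqref{eq:checkmin} becomes
\begin{equation}\label{eq:trapez}
    \xi(\CMin)=\Theta_n(\PP h).
\end{equation}
Lastly, with $B_{i,m}(u)=\binom miu^i(1-u)^{m-i}$, the \emph{Bernstein copula} of $C$ is
\[
    C_B^{m,n}(u,v)=\sum_{i=0}^m\sum_{j=0}^nC\left(\tfrac im,\tfrac jn\right)B_{i,m}(u)B_{j,n}(v).
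\]

\section{Explicit minimum of Chatterjee's xi for given cell masses}\label{sec:minimum}

In this section, we first express $\xi$ as a covariance and then construct and evaluate the least dependent copula with a given checkerboard matrix.

\subsection{A covariance formula}

Every copula is the law of a pair $(U,Q(U,T))$, where $U,T$ are independent and uniform on $(0,1)$ and $Q$ is nondecreasing in its second argument: take for $Q$ the conditional quantile function.
The joint law of $Q(U,T)$ and $T$ is the upper product transform studied in \cite{ansari}.

\begin{lemma}[Covariance formula for $\xi$]\label{lem:cov}
Let $V=Q(U,T)$ be as above, and let $(U,V)$ have copula $C$ with kernel $h$.
Put $J=\lceil nV\rceil$ and $Z=nV-J+1$. Then
\[
    \xi(C)=1-12\Cov(T,V),\qquad
    \Theta_n(h)=1-\frac{12}n\Cov(T,J),\qquad
    \xi(C)=\Theta_n(h)-\frac{12}n\Cov(T,Z).
\]
\end{lemma}

\begin{proof}
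For almost every $u$, the set $\{t:Q(u,t)\le v\}$ is an initial interval of length $h_v(u)$.
Thus $\|h_v\|^2=2\E[T\1_{\{V\le v\}}]$.
Integrating over $v$, or summing over the grid points, gives
\[
    \xi(C)=12\E[T(1-V)]-2,\qquad \Theta_n(h)=12\E\left[T\left(1-\frac{J-1/2}n\right)\right]-2 .
\]
The variables $T$, $V$ and $(J-1/2)/n$ have mean $1/2$, so the first two identities follow.
The third is their difference.
\end{proof}

\subsection{The least dependent copula}\label{subsec:least}

Fix an $m\times n$-checkerboard matrix $\Delta$.
Let $U,T$ be independent and uniform, put $I=\lceil mU\rceil$, and define $J$ by
\begin{equation}\label{eq:J}
    a_{I,J-1}<T\le a_{I,J}.
\end{equation}
Then $\Prob[I=i,J=j]=\Delta_{i,j}$, so $J$ is uniform on $\{1,\dots,n\}$.
Write $\clamp(t,a,b)=(t\vee a)\wedge b$.
The distribution function $F_j(t)=\Prob[T\le t\mid J=j]$ is continuous and satisfies
\begin{equation}\label{eq:F}
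    \frac1m\sum_{i=1}^m\clamp(t,a_{i,j-1},a_{i,j})=\frac{j-1+F_j(t)}n .
\end{equation}
For $v\in[\frac{j-1}n,\frac jn]$, choose $t$ with $F_j(t)=nv-j+1$ and set
\begin{equation}\label{eq:kernel}
    h^\circ_v(u)=\clamp(t,a_{i,j-1},a_{i,j})\qquad\text{for $u$ in the $i$-th strip.}
\end{equation}
Each summand in \eqref{eq:F} is nondecreasing in $t$.
Therefore $h_v^\circ(u)$ does not depend on the choice of $t$, and it is nondecreasing and $m$-Lipschitz in $v$.
Moreover, $h^\circ_v$ has mean $v$, and $h^\circ_{j/n}$ equals $a_{i,j}$ on the $i$-th strip.
Hence $h^\circ$ is the kernel of an absolutely continuous copula $\Co$ with checkerboard matrix $\Delta$.
If $\Delta$ is associated with some SI copula, then $a_{i,j}$ is nonincreasing in $i$, and $\Co$ is SI as well.

Finally, define
\begin{equation}\label{eq:gamma}
    \gamma(\Delta)=\frac6n\sum_{j=1}^n\int_0^1F_j(t)(1-F_j(t))\de t
    =1-\frac6n\sum_{j=1}^n\int_0^1(F_j(t)-t)^2\de t\in[0,1],
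\end{equation}
where the two expressions agree because $\frac1n\sum_jF_j(t)=t$.

\begin{theorem}[Optimal lower bound for $\xi$]\label{thm:minimum}
Let $\Delta$ be an $m\times n$-checkerboard matrix.
\begin{enumerate}[label=(\roman*)]
\item Every copula $C$ associated with $\Delta$ satisfies
\[
    \xi(C)\ge\xi(\Co)+6\int_0^1\|h_v-h^\circ_v\|^2\de v .
\]
In particular, $\Co$ is the unique minimizer of $\xi$ among these copulas.
\item The minimum is
\[
    \xi(\Co)=\xi(\CMin)-\frac{\gamma(\Delta)}n=\xi(\CPi)-\frac{\gamma(\Delta)-\sigma(\Delta)}n,
\]
and
\begin{equation}\label{eq:cubic}
    \gamma(\Delta)=\frac n{m^2}\sum_{j=1}^n\sum_{i,k=1}^m\left(|a_{i,j}-a_{k,j-1}|^3-|a_{i,j}-a_{k,j}|^3\right).
\end{equation}
\item The values of $\xi$ on the copulas associated with $\Delta$ form the interval $[\xi(\Co),1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $v\in[\frac{j-1}n,\frac jn]$ and $t$ as in \eqref{eq:kernel}.
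Let $x_i$ and $x_i^\circ$ be the means of $h_v$ and $h_v^\circ$ on the $i$-th strip.
Monotonicity in $v$ gives $x_i\in[a_{i,j-1},a_{i,j}]$.
Since $x_i^\circ$ is the point of this interval closest to $t$, we have $(x_i^\circ-t)(x_i-x_i^\circ)\ge0$.
Also $\sum_ix_i=mv=\sum_ix_i^\circ$, and so
\[
    \langle h_v^\circ,h_v-h_v^\circ\rangle=\frac1m\sum_{i=1}^m(x_i^\circ-t)(x_i-x_i^\circ)\ge0 .
\]
Thus $\|h_v\|^2\ge\|h_v^\circ\|^2+\|h_v-h_v^\circ\|^2$, and we integrate over $v$.

(ii) Put $V^\circ=(J-1+F_J(T))/n$, which is nondecreasing in $T$ for fixed $U$.
Let $v\in[\frac{j-1}n,\frac jn)$, and let $t\in[0,1]$ be the largest solution of $F_j(t)=nv-j+1$. Then
\[
    \{V^\circ\le v\}=\{J<j\}\cup\{J=j,\ T\le t\}=\{T\le h_v^\circ(U)\},
\]
so $(U,V^\circ)\sim\Co$.
Given $J=j$, the variable $F_j(T)$ is uniform.
Hence $\lceil nV^\circ\rceil=J$ almost surely, and Lemma~\ref{lem:cov} together with \eqref{eq:trapez} gives
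\begin{equation}\label{eq:covJ}
    \xi(\CMin)=1-\frac{12}n\Cov(T,J),\qquad \xi(\Co)=\xi(\CMin)-\frac{12}n\Cov(T,F_J(T)).
\end{equation}
By integration by parts,
\[
    \Cov(T,F_J(T))=\frac1n\sum_{j=1}^n\int_0^1t\left(F_j(t)-\tfrac12\right)\de F_j(t)
    =\frac1{2n}\sum_{j=1}^n\int_0^1F_j(1-F_j)\de t=\frac{\gamma(\Delta)}{12}.
\]
With \eqref{eq:checkmin}, this proves both expressions for $\xi(\Co)$.
The computation behind \eqref{eq:cubic} is in the appendix.

(iii) Split the $i$-th $u$-interval into pieces of lengths $\Delta_{i,1},\dots,\Delta_{i,n}$, and the $j$-th $v$-interval into pieces of lengths $\Delta_{1,j},\dots,\Delta_{m,j}$.
Translating each $u$-piece onto the $v$-piece with the same index $(i,j)$ defines a measure preserving map $f$.
The copula of $(U,f(U))$ is associated with $\Delta$ and has $\xi=1$.
Its mixtures with $\Co$ are also associated with $\Delta$, and $\xi$ is continuous in the mixing weight.
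\end{proof}

\begin{corollary}[Matrices for which the checkerboard is minimal]
Inequality \eqref{eq:rockel} holds for all copulas associated with $\Delta$ if and only if, for each $j$, the intervals $[a_{i,j-1},a_{i,j}]$ with $\Delta_{i,j}>0$ coincide.
\end{corollary}

\begin{proof}
By uniqueness, the first statement means $\Co=\CPi$, that is,
\[
    \clamp(t,a_{i,j-1},a_{i,j})=a_{i,j-1}+F_j(t)(a_{i,j}-a_{i,j-1})\qquad\text{for all }i,j,t.
\]
This says that $F_j$ is the uniform distribution function on $[a_{i,j-1},a_{i,j}]$ whenever $\Delta_{i,j}>0$.
By \eqref{eq:F}, this happens exactly when these intervals coincide.
\end{proof}

\begin{example}[Rockel's counterexample is extremal]
For $\Delta=\frac18\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, we have $\xi(\CPi)=\frac18$, $\sigma(\Delta)=\frac58$ and $\gamma(\Delta)=\frac34$.
The range of $\xi$ is therefore $[\frac1{16},1]$.
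The minimizer $\Co$ is the checkerboard copula of $\frac18\left(\begin{smallmatrix}1&2&0&1\\1&0&2&1\end{smallmatrix}\right)$, which is the copula of \cite[Example~4.3]{rockel}.
\end{example}

\section{Checkerboard bounds for Chatterjee's xi}\label{sec:bounds}

Section~\ref{subsec:universal} determines by how much \eqref{eq:rockel} can fail, and Section~\ref{subsec:criterion} describes when it holds.
Section~\ref{subsec:rate} bounds the error in the opposite direction.

\subsection{Checkerboard bound for arbitrary copulas}\label{subsec:universal}

\begin{theorem}[Universal checkerboard bound]\label{thm:universal}
Let $C$ be any copula, let $m,n\ge1$, and let $\Delta$ be the associated $m\times n$-checkerboard matrix. Then
\begin{equation}\label{eq:level}
    \xi(C)\ge\xi(\CMin)-\frac1nR\left(\xi(\CMin)\right)\ge\xi(\CMin)-\frac1n
\end{equation}
and
\[
    \xi(C)\ge\xi(\CPi)-\frac1n+\frac1{n^{5/3}} .
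\]
\end{theorem}

\begin{proof}
Write $y=\xi(\CMin)$, $\gamma=\gamma(\Delta)$ and $\sigma=\sigma(\Delta)$, and let $T,J$ be as in \eqref{eq:J}.

Let $Z'$ be uniform and independent of $(T,J)$, and let $A$ be the copula of $((J-1+Z')/n,T)$.
Its kernel is $F_j$ on $(\frac{j-1}n,\frac jn]$, so $\xi(A)=1-\gamma$ by \eqref{eq:gamma}.
By \eqref{eq:covJ}, $\rho_S(A)=1-y$.
Now \eqref{eq:Rsym} and Lemma~\ref{lem:region} give
\[
    R(1-R(y))=1-y\le R(1-\gamma).
\]
Hence $\gamma\le R(y)$, and \eqref{eq:level} follows from Theorem~\ref{thm:minimum}.

For the last assertion, by Theorem~\ref{thm:minimum} it suffices to show that
\[
    \eta:=1-\gamma+\sigma\ge n^{-2/3}.
\]
If $n=1$, then $\gamma=\sigma=1$, so assume $n\ge2$.
Since $\E[T\mid J=j]-\frac12=\int_0^1(t-F_j(t))\de t$, Jensen's inequality and \eqref{eq:gamma} yield $\Var(\E[T\mid J])\le(1-\gamma)/6$.
As $\Var(J)=(n^2-1)/12$, we obtain
\begin{equation}\label{eq:spread}
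    n(1-y)=12\Cov(\E[T\mid J],J)\le\sqrt{2(n^2-1)(1-\gamma)} .
\end{equation}
Let $k$ and $c$ be the kernel and the density of $\CPi$, so that $\iint c^2=n\sigma$.
For each $u$, the substitution $t=k_v(u)$ gives
\[
    \int_0^1\sqrt{k_v(u)(1-k_v(u))}\,c(u,v)\de v=\int_0^1\sqrt{t(1-t)}\de t=\frac\pi8 .
\]
Integrate over $u$ and apply the Cauchy--Schwarz inequality.
By \eqref{eq:xi} and \eqref{eq:checkmin}, the result is
\[
    \frac{3\pi^2}{32}\le n\sigma\left(1-\xi(\CPi)\right)=\sigma n(1-y)+\sigma^2 .
\]
The inequality of arithmetic and geometric means gives $\sigma\cdot\sigma\cdot2(1-\gamma)\le(2\eta/3)^3$.
Using \eqref{eq:spread} and $\sigma\le\eta$, we arrive at
\[
    0.92<\frac{3\pi^2}{32}\le\sqrt{n^2-1}\left(\frac{2\eta}3\right)^{3/2}+\eta^2 .
\]
If $\eta<n^{-2/3}$, the right-hand side would be less than $(2/3)^{3/2}\sqrt{1-n^{-2}}+n^{-4/3}$.
This number is below $0.87$ for $n=2$ and below $0.78$ for $n\ge3$, a contradiction.
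\end{proof}

To state the sharpness of these bounds, let
\[
    e_{m,n}(x)=\sup\left\{\xi(\CPi)-\xi(C):\xi(C)\le x\right\},\qquad x\in[0,1],
\]
where $\Delta$ is the $m\times n$-checkerboard matrix of the copula $C$.

\begin{theorem}[Sharpness of the universal bound]\label{thm:sharp}~
\begin{enumerate}[label=(\roman*)]
\item For $m\ge n\ge2$,
\[
    \frac1n-\frac{13}{n^{5/3}}\le e_{m,n}(1)\le\frac1n-\frac1{n^{5/3}} .
\]
\item For every $x\in[0,1]$, $n\,e_{m,n}(x)\to R(x)$ as $m\wedge n\to\infty$.
\end{enumerate}
Both statements remain true if the supremum is restricted to absolutely continuous SI copulas.
\end{theorem}

The proof is given in the appendix.
In particular, the SI property alone does not reduce the worst case to leading order.
We do not determine the best constant in front of $n^{-5/3}$.

\subsection{Checkerboard bound without correction}\label{subsec:criterion}

Rearranging the $u$-axis by a measure preserving bijection changes neither $\xi(C)$ nor $K_C$, although it generally destroys total positivity.
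This suggests a condition on $K_C$.
For $0\le a<b\le1$, put
\[
    d_C(a,b)=6\int_a^bK_C(v,v)\de v-2(b-a)\left[K_C(a,a)+K_C(a,b)+K_C(b,b)\right].
\]

\begin{theorem}[Exact criterion for the checkerboard bound]\label{thm:criterion}
Let $C$ be a copula.
\begin{enumerate}[label=(\roman*)]
\item The inequality $\xi(C^{\GG}_\Pi)\le\xi(C)$ holds for every grid $\GG$ if and only if $d_C(a,b)\ge0$ for all $a<b$.
\item If $K_C$ is SI, then for every grid $\GG$,
\[
    \xi(C)-\xi(C^{\GG}_\Pi)\ge3\int_0^1\int_0^1\left(\partial_1C-\partial_1C^{\GG}_\Pi\right)^2\de u\de v,
\]
so the two values of $\xi$ agree only if $C=C^{\GG}_\Pi$.
Moreover, $\xi(C_B^{m,n})\le\xi(C)$ for all $m,n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:segment} and the orthogonality of $\PP$,
\begin{equation}\label{eq:decomp}
    \xi(C)-\xi(C^{\GG}_\Pi)=\sum_{j=1}^nd_C(v_{j-1},v_j)+6\int_0^1\|\LL h_v-\PP\LL h_v\|^2\de v .
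\end{equation}
This proves sufficiency.
Next, $d_C(a,b)/(6(b-a))$ is a difference of two averages of values of $K_C$ on $[a,b]^2$.
Since copulas are $1$-Lipschitz in each argument, $|d_C(a,b)|\le12(b-a)^2$.
Suppose that $d_C(a,b)<0$ for some $a<b$.
Choose $v_0,\dots,v_n$ so that $[a,b]$ is one of the intervals and all others are shorter than $|d_C(a,b)|/24$.
Then the sum in \eqref{eq:decomp} is negative.
The last term tends to zero with the mesh of $u_0,\dots,u_m$, so some grid violates the inequality.

(ii) Let $\bar h=\sum_jp_jh_{v_j}$ be any convex combination with $\sum_jp_jv_j=v$.
Concavity of $K_C(\cdot,w)$ gives
\[
    \langle h_v-\bar h,h_w\rangle=K_C(v,w)-\sum_jp_jK_C(v_j,w)\ge0\qquad\text{for all }w .
\]
Averaging over $w=v_l$ with the weights $p_l$ yields $\langle h_v-\bar h,\bar h\rangle\ge0$, and hence
\begin{equation}\label{eq:pyth}
    \|h_v\|^2\ge\|\PP\bar h\|^2+\|\bar h-\PP\bar h\|^2+\|h_v-\bar h\|^2\ge\|\PP\bar h\|^2+\tfrac12\|h_v-\PP\bar h\|^2 .
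\end{equation}
The first claim follows by taking $\bar h=\LL h_v$ and integrating.

For the second claim, use the uniform grid and $p_j=B_{j,n}(v)$.
If $x_i$ is the mean of $\bar h$ on the $i$-th strip, then $\partial_1C_B^{m,n}(u,v)=\sum_{i=1}^mB_{i-1,m-1}(u)x_i$.
Each $B_{i-1,m-1}$ has integral $1/m$, so Jensen's inequality and \eqref{eq:pyth} give
\[
    \|\partial_1C_B^{m,n}(\cdot,v)\|^2\le\frac1m\sum_{i=1}^mx_i^2=\|\PP\bar h\|^2\le\|h_v\|^2 .\qedhere
\]
\end{proof}

\begin{example}[Copulas with SI Markov product]~
\begin{enumerate}[label=(\alph*)]
\item Let $C$ be concave in each argument.
Then $\{u:h_w(u)>t\}$ is an initial interval, say of length $z_w(t)$, and $K_C(v,w)=\int_0^1C(z_w(t),v)\de t$ is concave in $v$.
This is the known stability of SI under Markov products, see \cite{siburg}.
Thus Theorem~\ref{thm:criterion}(ii) contains \cite[Theorem~4.2]{rockel}.
\item Let $C$ be the copula of $(X,f(X)+\varepsilon)$, where $X$ has a continuous distribution function, $f$ is any measurable function, and $\varepsilon$ is independent of $X$ with log-concave density $\varphi$.
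Then $K_C$ is the copula of the density $(y,y')\mapsto\E[\varphi(y-f(X))\varphi(y'-f(X))]$.
Since $\varphi(y-z)$ is TP$_2$ in $(y,z)$, this density is TP$_2$ by the basic composition formula \cite{karlin}.
Hence $K_C$ is SI, however much $f$ oscillates.
\item If $V$ is a function of $U$, then $K_C=M$.
\end{enumerate}
\end{example}

\begin{example}[Fr\'echet copulas]
Let $C=\alpha M+\beta W+(1-\alpha-\beta)\Pi$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Then
\[
    K_C=\Pi+(\alpha^2+\beta^2)(M-\Pi)+2\alpha\beta(W-\Pi),
\]
which is not SI when $\alpha\beta>0$.
The expression defining $d_C(a,b)$ is linear in $K_C$.
With $\ell=b-a$, it takes the value $0$ at $\Pi$ and $\ell^2$ at $M$.
At $W$ it takes the value $6r^2-4\ell r\ge-\frac23\ell^2$, where $r=\max\{0,\min\{\frac12-a,b-\frac12\}\}$.
Therefore $d_C(a,b)\ge\ell^2(\alpha^2+\beta^2-\frac43\alpha\beta)\ge0$, and the checkerboard bound holds on every grid.
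\end{example}

On fine grids, smoothness can take the place of any dependence assumption.

\begin{proposition}[Smooth copulas]
Suppose that $C\ne\Pi$ and that $v\mapsto K_C(v,v)$ has an absolutely continuous derivative on $[0,1]$, as is the case if $C$ has a continuously differentiable density on $[0,1]^2$.
Then there is an $n_0$ such that $\xi(\CPi)<\xi(C)$ for all $n\ge n_0$ and all $m$.
\end{proposition}

\begin{proof}
Put $G_v=h_v-v$ and $g(v)=\|G_v\|^2=K_C(v,v)-v^2$.
Replacing $K_C$ by $K_C-\Pi$ does not change $d_C$.
So \eqref{eq:segment} and the error formula of the trapezoidal rule give
\[
    n^2\sum_{j=1}^nd_C\left(\tfrac{j-1}n,\tfrac jn\right)
    =-3\int_0^1\{nv\}(1-\{nv\})g''(v)\de v+n\sum_{j=1}^n\|G_{j/n}-G_{(j-1)/n}\|^2,
\]
where $\{\cdot\}$ is the fractional part.
As $g''$ is integrable and the periodic factor has mean $1/6$, the first term tends to $\frac12(g'(0)-g'(1))$.
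This limit is nonnegative because $g\ge0$ and $g(0)=g(1)=0$.
By the Cauchy--Schwarz and triangle inequalities, the second term is at least $4\max_jg(j/n)$, which tends to $4\max g>0$.
Now use \eqref{eq:decomp}.
\end{proof}

\subsection{Rate of convergence}\label{subsec:rate}

By \cite[Example~4.4]{rockel}, $\xi(\CMin)$ need not be an upper bound for $\xi(C)$, even for MTP$_2$ copulas.
It becomes one after an explicit correction.

\begin{proposition}[Two-sided bound for SI copulas]
If $C$ is SI, then
\[
    \xi(\CMin)-\frac1n\le\xi(C)\le\xi(\CMin)+\frac1n+\frac3{2m} .
\]
If $C$ is MTP$_2$ and $m=n$, then $0\le\xi(C)-\xi(\CPi)\le\frac7{2n}$.
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:level}.
In Lemma~\ref{lem:cov}, both $T$ and $Z$ are uniform, so $\xi(C)\le\Theta_n(h)+1/n$.
The oscillations $o_1,\dots,o_m$ of the monotone function $h_v$ on the strips sum to at most one.
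Hence
\[
    \|h_v\|^2-\|\PP h_v\|^2\le\frac1m\sum_{i=1}^m\frac{o_i^2}4\le\frac1{4m},
\]
and \eqref{eq:trapez} gives $\Theta_n(h)\le\xi(\CMin)+\frac3{2m}$.
The last claim follows from \eqref{eq:checkmin}, $\sigma(\Delta)\le1$ and Theorem~\ref{thm:criterion}.
\end{proof}

The order $1/n$ cannot be improved uniformly over the MTP$_2$ class.
Indeed, the checkerboard copula of $\frac1{2n}I_{2n}$ is MTP$_2$ with $\xi=1-\frac1{2n}$, while its $n\times n$-approximation has $\xi=1-\frac1n$.
We do not claim that the constant $7/2$ is optimal.

\section{Appendix}

\begin{proof}[Proof of formula \eqref{eq:cubic}]
By \eqref{eq:F}, $F_j$ has density $\frac nm\sum_i\1_{(a_{i,j-1},a_{i,j}]}$.
We have $2\int_0^1F_j(1-F_j)\de t=\iint|s-t|\de F_j(s)\de F_j(t)$ and
\[
    \int_a^b\int_c^d|s-t|\de t\de s=\tfrac16\left(|b-c|^3+|a-d|^3-|b-d|^3-|a-c|^3\right).
\]
Inserting both into \eqref{eq:gamma} and using the symmetry in $i$ and $k$, we find
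\[
    \gamma(\Delta)=\frac n{2m^2}\sum_{j=1}^n\sum_{i,k=1}^m\left(2|a_{i,j}-a_{k,j-1}|^3-|a_{i,j}-a_{k,j}|^3-|a_{i,j-1}-a_{k,j-1}|^3\right).
\]
The last two terms have the same sum over $j$, since $a_{i,0}=0$ and $a_{i,n}=1$ for all $i$.
\end{proof}

For Theorem~\ref{thm:sharp}, we prescribe the joint law $A$ of $V$ and its conditional rank $T$ and recover a copula $C$ from it.
Up to transposition, the map $A\mapsto C$ is the reflection operator of \cite[Definition~2.5]{ansari}.
The next lemma controls its discretization.
Here $\lambda$ is Lebesgue measure and $\|\cdot\|_\infty$ is the supremum over $u\in(0,1)$.

\begin{lemma}[Discretizing a reflected copula]\label{lem:reflect}
Let $A$ be a copula such that $A(v,\cdot)$ is strictly concave for every $v\in(0,1)$.
Let $z_v$ be the right derivative of $A(v,\cdot)$.
Then $h_v(u)=\lambda\{t:z_v(t)>u\}$ is the kernel of an SI copula $C$ with $\xi(C)=1-\rho_S(A)$.
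Its $m\times n$-checkerboard matrix satisfies
\[
    n\left(\xi(\CPi)-\xi(\Co)\right)\ge1-\xi(A)-r_{m,n},
\]
where
\[
    r_{m,n}=6\int_0^1\|h_v-\PP h_v\|_\infty\de v+\sum_{j=1}^n\|h_{j/n}-h_{(j-1)/n}\|^2
\]
tends to zero as $m\wedge n\to\infty$.
\end{lemma}

\begin{proof}
The functions $z_v$ take values in $[0,1]$, are nondecreasing in $v$ and have integral $v$.
The same then holds for $h_v$, which is nonincreasing in $u$.
So $h$ defines an SI copula.
For $u\in(0,1)$, the level set $\{z_v=u\}$ is null by strict concavity if $0<v<1$, and it is empty if $v\in\{0,1\}$.
Hence $h_v(u)$ is continuous in $u$.
Since $\int_0^1|z_v-z_w|\de t=|v-w|$, the same fact shows that $h_v(u)$ is continuous in $v$.

Let $V=Q(U,T)$ with the conditional quantile function $Q$ of $C$.
Continuity in $v$ gives $T=h_V(U)$.
As $z_v$ is nonincreasing,
\[
    \Prob[V\le v,\ T\le t]=\int_0^1\min\{h_v(u),t\}\de u=\int_0^tz_v(s)\de s=A(v,t).
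\]
By Lemma~\ref{lem:cov}, $\xi(C)=1-\rho_S(A)$.

Put $I=\lceil mU\rceil$, $J=\lceil nV\rceil$ and $\widetilde T=(\PP h_V)(U)$.
On the $i$-th strip, $v\mapsto\PP h_v$ is the continuous distribution function of $V$ given $I=i$.
Thus $\widetilde T$ is uniform and independent of $I$, and $a_{I,J-1}<\widetilde T\le a_{I,J}$ almost surely.
Consequently, $F_j(t)=\Prob[\widetilde T\le t\mid J=j]$.
Let $\pi_t=\Prob[T\le t\mid V]$ and $\widetilde\pi_t=\Prob[\widetilde T\le t\mid V]$.
Since $x(1-x)$ is concave and $1$-Lipschitz on $[0,1]$,
\begin{align*}
    \gamma(\Delta)\ge6\int_0^1\E[\widetilde\pi_t(1-\widetilde\pi_t)]\de t
    &\ge6\int_0^1\E[\pi_t(1-\pi_t)]\de t-6\int_0^1\E|\pi_t-\widetilde\pi_t|\de t\\
    &\ge1-\xi(A)-6\E|T-\widetilde T| .
\end{align*}
Furthermore, $\E|T-\widetilde T|\le\int_0^1\|h_v-\PP h_v\|_\infty\de v$ and $\sigma(\Delta)\le\sum_j\|h_{j/n}-h_{(j-1)/n}\|^2$.
The asserted inequality now follows from Theorem~\ref{thm:minimum}(ii).

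Being bounded, monotone and continuous, $h_v(u)$ is uniformly continuous in each variable separately.
So the first term of $r_{m,n}$ tends to zero by dominated convergence.
So does the second, which is at most $\int_0^1\max_j(h_{j/n}(u)-h_{(j-1)/n}(u))\de u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All lower bounds will be witnessed by copulas $\Co$ with $\Delta$ as in Lemma~\ref{lem:reflect}.
These are absolutely continuous and SI, which gives the last sentence of the theorem.

(i) The upper bound is Theorem~\ref{thm:universal}.
For the lower bound, write $\delta(v)=v\wedge(1-v)$ and put
\[
    w(v)=\min\left\{\delta(v),\,n^{-1/3}\delta(v)^{2/3}\right\},\qquad A(v,t)=vt+w(v)t(1-t).
\]
The minimum is given by its first entry when $\delta(v)\le1/n$ and by its second entry otherwise.
Hence $|w'|\le1$, and $A$ is a copula to which Lemma~\ref{lem:reflect} applies, with
\[
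    h_v(u)=\clamp\left(\frac12+\frac{v-u}{2w(v)},0,1\right).
\]
Define
\[
    S=\frac1n\int_{1/n}^{1-1/n}\frac{\mathrm dv}{w(v)}=6\cdot2^{-1/3}n^{-2/3}-\frac6n .
\]
On $[\frac1n,1-\frac1n]$ we have $(w')^2=4/(9nw)$ almost everywhere, so
\[
    \xi(A)=\frac15\int_0^1w'(v)^2\de v=\frac15\left(\frac2n+\frac49S\right).
\]
The function $h_v$ is Lipschitz with constant $1/(2w(v))$, whence $\|h_v-\PP h_v\|_\infty\le\min\{1,1/(4mw(v))\}$.
Since $m\ge n$,
\[
    \int_0^1\|h_v-\PP h_v\|_\infty\de v\le\frac2n+\frac S4 .
\]
Where $|v-u|<w(v)$, we have $\partial_vh_v(u)=\frac1{2w(v)}-\frac{(v-u)w'(v)}{2w(v)^2}\le\frac1{w(v)}$.
Elsewhere this derivative vanishes almost everywhere.
Each increment $h_{j/n}-h_{(j-1)/n}$ is nonnegative with integral $1/n$.
Bounding the first and the last increment by one, we get
\[
    \sum_{j=1}^n\|h_{j/n}-h_{(j-1)/n}\|^2\le\frac1n\sum_{j=1}^n\|h_{j/n}-h_{(j-1)/n}\|_\infty\le\frac2n+S .
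\]
Altogether,
\[
    \xi(A)+r_{m,n}\le\frac{72}{5n}+\frac{233}{90}S\le\frac{13}5\left(\frac6n+S\right)=\frac{78}5\,2^{-1/3}n^{-2/3}<13n^{-2/3},
\]
and Lemma~\ref{lem:reflect} gives the lower bound.

(ii) If $\xi(C)\le x$, then $\xi(\CMin)\le x+1/n$ by \eqref{eq:level}.
Using \eqref{eq:level} again, together with $\xi(\CPi)\le\xi(\CMin)$, we obtain
\[
    n\,e_{m,n}(x)\le R\left(\min\left\{1,x+\tfrac1n\right\}\right)\longrightarrow R(x).
\]
For $x=0$, the matching lower bound comes from $C=\Pi$.
Otherwise, fix $x'\in(0,x)$.
By Lemma~\ref{lem:region} and \eqref{eq:Rsym}, there is an MTP$_2$ copula $A_0$ with $\xi(A_0)=1-R(x')$ and $\rho_S(A_0)=1-x'$.
For $\epsilon\in(0,1)$, the copula
\[
    A_\epsilon(v,t)=(1-\epsilon)A_0(v,t)+\epsilon\left[vt+v(1-v)t(1-t)\right]
\]
is strictly concave in $t$ for $0<v<1$.
If $\epsilon$ is small, the copula $C$ that Lemma~\ref{lem:reflect} assigns to $A_\epsilon$ has $\xi(C)=1-\rho_S(A_\epsilon)\le x$.
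Then $\xi(\Co)\le x$ for all its checkerboard matrices, and therefore
\[
    \liminf_{m\wedge n\to\infty}n\,e_{m,n}(x)\ge1-\xi(A_\epsilon).
\]
The right-hand side tends to $R(x')$ as $\epsilon\to0$.
Letting $x'\to x$ finishes the proof.
\end{proof}

\end{document}
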